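\documentclass[10pt]{amsart}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\K}{{\bf K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pq}{P_{\Xi}}
\newcommand{\Eq}{\mathbb{E}_{\Xi}}
\newcommand{\Vq}{\operatorname{Var}_{\Xi}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\PD}{\mathtt{PD}}
\newcommand{\PYP}{\mathtt{PYP}}
\newcommand{\HPYP}{\mathtt{HPYP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Optimal centering in hierarchical species sampling models]{Optimal almost sure centering of the number of clusters in hierarchical species sampling models}
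\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\K_N$ be the number of clusters in a sample of size $N$ from a hierarchical Pitman-Yor process with global discount $\alpha$ and local discount $\beta$. The number of groups is fixed, and their sample proportions have positive limits, approached at rate $O(N^{-\beta/2})$ if $\beta>0$. Favaro, Feng and Paguyo obtained laws of the iterated logarithm for $\K_N$. We determine how far these can be improved if $\K_N$ may be centered at any function of the underlying random measures. If $\beta=0$, the unbounded error can be reduced to the constant $\frac12\lfloor 1/(1-\alpha)\rfloor$, and no further. We also find this constant, which may be infinite, for an arbitrary global measure with infinitely many atoms. If $\alpha=0<\beta$, the optimal error is of order $\log\log N/\log\log\log N$, and an integral test identifies it up to and including its additive constant. If $\alpha,\beta>0$, exactly a factor $\sqrt{2^{\alpha\beta}-1}$ can be gained. The conditional mean is an optimal centering when $\alpha\beta>0$, and loses a factor of two when $\alpha\beta=0$.
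\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Species Sampling Models}

Let $P_1\geq P_2\geq\cdots>0$ be random weights with sum one. Independently of them, let $\{Y_k\}$ be iid points of a Polish space with a diffuse law $\nu$. Then
\begin{equation}\label{ssrm}
\Xi_0=\sum_{k=1}^\infty P_k\delta_{Y_k}
\end{equation}
is a {\em species sampling random measure} with infinitely many atoms. When the weights have the Poisson-Dirichlet law $\PD(\alpha,\theta)$, with $\alpha\in[0,1)$ and $\theta>-\alpha$, it is the {\em Pitman-Yor process} $\PYP(\alpha,\theta,\nu)$ \cite{PY97,Pit06}. The case $\alpha=0$ is the Dirichlet process. The {\em number of clusters} $K_n$ counts the distinct values among $n$ draws from $\Xi_0$.

The fluctuations of $K_n$ have two sources, the weights and the sampling. For the Pitman-Yor process with $\alpha\in(0,1)$, Bercu and Favaro \cite{BF24} proved a Gaussian fluctuation and a law of the iterated logarithm for $K_n-S_{\alpha,\theta}n^\alpha$, where $S_{\alpha,\theta}$ is the $\alpha$-diversity. Wang \cite{Wan26} separated the two sources in the Gaussian limit. They carry the fractions $2-2^\alpha$ and $2^\alpha-1$ of the variance. For the Dirichlet process the weights dominate \cite{GIM10}. In this case $K_n$ is almost surely within $o(\sqrt{\log n})$ of $\#\{k:P_k\geq1/n\}$ along the sequence $n=\lfloor e^j\rfloor$ \cite[Corollary 2.2]{IJB17}.

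Once the weights are fixed, $K_n$ is the number of occupied boxes in Karlin's scheme \cite{Kar67}. Buraczewski, Iksanov and Kotelnikova \cite{BIK25} proved laws of the iterated and single logarithm for this number, centered at its mean, when the weights are sufficiently regular and the variance diverges. Bogachev, Gnedin and Yakubovich \cite{BGY08} characterized boundedness of the variance through the ratios $P_{k+m}/P_k$.

\subsection{Hierarchical Species Sampling Models}

Fix a number $d\geq1$ of groups, and parameters $\beta\in[0,1)$ and $\theta>-\beta$. Given a global measure $\Xi_0$ as in \eqref{ssrm}, let
\begin{equation}\label{model}
\Xi_i\mid\Xi_0\stackrel{iid}{\sim}\PYP(\beta,\theta,\Xi_0),\qquad 1\leq i\leq d.
\end{equation}
The choice $\Xi_0\sim\PYP(\alpha,\theta_0,\nu)$ gives the {\em hierarchical Pitman-Yor process} $\HPYP(\alpha,\theta_0,\beta,\theta,\nu,d)$ \cite{TJBB06,TJ10}. We call $(\Xi_0,\ldots,\Xi_d)$ the {\em population}, and write $\Pc$ for the $\sigma$-field it generates. Given $\Pc$, the observations $(X_{i,j})_{1\leq i\leq d,\,j\geq1}$ are independent, and $X_{i,j}$ has law $\Xi_i$.

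Let $\K_N$ be the number of distinct values in $(X_{i,j})_{1\leq i\leq d,\,1\leq j\leq N_i}$, where the sizes $N_i=N_i(N)$ are deterministic and add up to $N$. We assume throughout that, for each $i$,
\begin{equation}\label{sizes}
\frac{N_i}{N}\to w_i>0,\qquad\text{and}\qquad \frac{N_i}{N}-w_i=O(N^{-\beta/2})\quad\text{if }\beta>0.
\end{equation}
This is implied by the hypothesis of the Gaussian fluctuation theorem of Favaro, Feng and Paguyo \cite[Theorem 4.2]{FFP25}.

For the hierarchical Pitman-Yor process, strong laws for $\K_N$ are due to \cite{BCR20}. Gaussian fluctuations, large deviations and laws of the iterated logarithm are in \cite{FFP25}, and moderate deviations are in \cite{Yao26}. The laws of the iterated logarithm \cite[Theorem 6.1]{FFP25} use the following centerings and envelopes, where $\log_r$ is the $r$-fold iterated logarithm:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
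 &\text{centering}&\text{envelope}\\ \hline
\alpha=\beta=0&\theta_0\log_2N&(2\theta_0\log_2N\,\log_4N)^{1/2}\\
\alpha=0<\beta&\beta\theta_0\log N&(2\beta\theta_0\log N\,\log_3N)^{1/2}\\
\beta=0<\alpha&S_{\alpha,\theta_0}(\theta d\log N)^\alpha&(2S_{\alpha,\theta_0}(\theta d\log N)^\alpha\log_3N)^{1/2}\\
\alpha,\beta>0&S_{\alpha,\theta_0}\eta^\alpha N^{\alpha\beta}&(2S_{\alpha,\theta_0}\eta^\alpha N^{\alpha\beta}\log_2N)^{1/2}
\end{array}
\]
Here $\eta=\sum_{i=1}^dw_i^\beta S_{\beta,\theta,i}$, and $S_{\beta,\theta,i}$ is the $\beta$-diversity of the latent weights of group $i$.

\subsection{Main Results}

Each centering in the table is a function of the population. We ask how much smaller the envelope can be made by using another such function. A {\em centering} will be any sequence $(c_N)$ of real $\Pc$-measurable random variables. A natural candidate is the conditional mean
\[
\mu_N=\E[\K_N\mid\Pc].
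\]
A statement of the form $\min_c(\cdots)=r$ means that every centering gives at least $r$ almost surely, and that some centering gives $r$ almost surely. For the hierarchical Pitman-Yor process, under \eqref{sizes}, we prove the following.

\begin{itemize}[leftmargin=0.5cm]
\item If $\beta=0$ and $\alpha\in[0,1)$, then (Theorem \ref{HPYbounded})
\[
\min_c\,\limsup_{N\to\infty}|\K_N-c_N|=\frac12\left\lfloor\frac1{1-\alpha}\right\rfloor .
\]
This follows from a formula valid for $\beta=0$ and every global measure \eqref{ssrm} (Theorem \ref{bounded}).

\item If $\alpha=0<\beta$, then (Theorem \ref{HPYtest})
\[
\min_c\,\limsup_{N\to\infty}\big(2|\K_N-c_N|-b_N\big)=1-\frac{\beta\theta_0}{u}.
\]
Here $b_N\sim\log_2N/\log_3N$ is the solution of $(b_N/(e\kappa\beta\theta_0))^{b_N}=\log N$, and the absolute constants $\kappa$ and $u$ are the minimum and the minimizer in
\begin{equation}\label{kappa}
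\kappa=\min_{0<u<1}\int_0^\infty(e^v-1)^ue^{-v}\,\frac{dv}{v}.
\end{equation}
This follows from an integral test for the widths of bands that contain $\K_N$ (Theorem \ref{test}).

\item If $\alpha,\beta>0$, then (Theorem \ref{HPYlil})
\[
\min_c\,\limsup_{N\to\infty}\frac{|\K_N-c_N|}{(2S_{\alpha,\theta_0}\eta^\alpha N^{\alpha\beta}\log_2N)^{1/2}}=\sqrt{2^{\alpha\beta}-1}.
\]

\item The conditional mean attains the minimum if $\alpha\beta>0$. If $\alpha\beta=0$, its envelope is asymptotically twice the optimal one.
\end{itemize}

For example, take $\beta=0$ and $\alpha<1/2$. The population then determines two consecutive integers, one of which equals $\K_N$ for all large $N$. A third integer is needed from $\alpha=1/2$ on, a fourth from $\alpha=2/3$ on, and so forth. The reason is that $m$ species of comparable frequency can be found all early or all late, and no function of the population can predict which. Such sets of species occur infinitely often exactly when $m(1-\alpha)\leq1$.

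The main contribution concerns the cases $\alpha\beta=0$. There the conditional variance does not diverge, so the results of \cite{BIK25} do not apply. To our knowledge, the integral test is new even for a single Dirichlet process (Remark \ref{ewens}). For $\alpha\beta>0$, the upper bound is deduced from \cite{BIK25}, and we add the lower bound for all centerings.

We borrow two classical ideas. One is Poissonization \cite{Kar67}. The other is to bound the smaller of two probabilities by a weighted geometric mean, as Chernoff \cite{Che52} did in hypothesis testing. This is the origin of \eqref{kappa}.

\subsection{Outline}

Section \ref{Sec:Prelims} sets up the Poisson representation and states the results that we quote. Section \ref{Sec:Lower} gives a general method for bounding all centerings from below. The cases $\beta=0$, $\alpha=0<\beta$, and $\alpha,\beta>0$ are treated in Sections \ref{Sec:Bounded}, \ref{Sec:Test}, and \ref{Sec:LIL}. Section \ref{Sec:Final} lists some remaining questions.

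\section{Preliminaries}\label{Sec:Prelims}

\subsection{Notation and Definitions}

We write $\Pq$, $\Eq$ and $\Vq$ for probability, expectation and variance given $\Pc$. Arguments under $\Pq$ are carried out for a fixed population outside a null set, so that a centering is then a deterministic sequence. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a_n\asymp b_n$ if $c\leq a_n/b_n\leq C$ for large $n$, and abbreviate ``infinitely often'' to i.o.

Put $F(y)=1-\exp(-e^y)$ and $\Fb=1-F$. For $y\in\R$ and $\delta\geq0$,
\begin{equation}\label{Fbounds}
F(y)\leq e^y,\qquad \Fb(y)\leq e^{-y},\qquad F(y+\delta)\leq e^\delta F(y).
\end{equation}
We refer to the atom $Y_k$ as {\em species} $k$, and set
\[
P_{i,k}=\Xi_i(\{Y_k\}),\qquad Q_k=\sum_{i=1}^dw_iP_{i,k},\qquad x_k=-\log Q_k .
\]
The $Q_k$ are positive and sum to one.

\subsection{Poisson Representation}

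For each $i$, let $\Gamma_{i,1}<\Gamma_{i,2}<\cdots$ be the points of a unit rate Poisson process. These processes are independent of each other and of the model. Define
\[
\tau_{i,k}=\min\{\Gamma_{i,j}:X_{i,j}=Y_k\},\qquad \sigma_k=\log\min_{1\leq i\leq d}(\tau_{i,k}/w_i).
\]
Under $\Pq$ the $\tau_{i,k}$ are independent and exponential with rates $P_{i,k}$. Hence the $\sigma_k$ are independent, with $\Pq(\sigma_k\leq s)=F(s-x_k)$. We say that species $k$ is {\em present} at time $s$ if $\sigma_k\leq s$, and {\em absent} otherwise. For $A\subseteq\N$, let
\begin{align*}
U(s;A)&=\#\{k\in A:\sigma_k\leq s\},\\
K_N^\pm(A)&=\#\{k\in A:\tau_{i,k}\leq N_i\pm\sqrt N\log N\text{ for some }i\}.
\end{align*}
We omit $A$ when $A=\N$, and put $\Phi(s)=\Eq U(s)$. Under $\Pq$, each of these counts is a sum of independent indicators, and counts over disjoint sets are independent.

\begin{lemma}\label{poisson}
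In the model \eqref{model}, under \eqref{sizes}, the following hold almost surely.
\begin{enumerate}
\item $K_N^-\leq\K_N\leq K_N^+$ for all large $N$.
\item There is a deterministic sequence $\epsilon_N\to0$, with $\epsilon_N=O(N^{-\beta/2})$, such that for all $N$ beyond a deterministic value and all $A$,
\[
U(\log N-\epsilon_N;A)\leq K_N^-(A)\leq K_N^+(A)\leq U(\log N+\epsilon_N;A).
\]
For such $N$, also $\Vq K_N^\pm(A)\leq\sum_{k\in A}e^{1-|\log N-x_k|}$.
\item $\Eq K_N^-\leq\mu_N\leq\Eq K_N^++o(1)$.
\item If $\beta=0$, or if $\Xi_0$ is a Dirichlet process, then $\Eq[K_N^+-K_N^-]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Species $k$ is counted by $\K_N$ if and only if $\tau_{i,k}\leq\Gamma_{i,N_i}$ for some $i$. Since $\Gamma_{i,n}-n=o(\sqrt n\log n)$ almost surely, (1) follows. For (2), take $\epsilon_N$ to be the largest of the numbers $|\log((N_i\pm\sqrt N\log N)/(w_iN))|$. The variance bound follows from \eqref{Fbounds} once $\epsilon_N\leq1$.

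For (3), we have $\mu_N=\sum_k(1-\prod_i(1-P_{i,k})^{N_i})$. The inequality $0\leq e^{-np}-(1-p)^n\leq np^2e^{-np}$ gives
\[
0\leq\mu_N-\sum_k\Big(1-e^{-\sum_iN_iP_{i,k}}\Big)\leq\sum_{i,k}N_iP_{i,k}^2e^{-N_iP_{i,k}},
\]
and the right side tends to zero by dominated convergence. The sum subtracted from $\mu_N$ lies between $\Eq K_N^-$ and $\Eq K_N^+$.

For (4), note that $\E\K_N=O(\log N)$. Indeed, if $\beta=0$, then $\K_N$ is at most the total number of clusters in $d$ Ewens partitions of size at most $N$. If $\Xi_0$ is a Dirichlet process, then $\K_N$ counts the distinct values among at most $N$ draws from $\Xi_0$ \cite[Proposition 2.1]{FFP25}. By (2) and (3), $\Phi(\log N-1)\leq\mu_N$ for large $N$, so $\E\Phi(s)=O(s)$. Thus $\sum_j\Phi(j)/j^3<\infty$, and $\Phi(s)=O(s^3)$, almost surely. By concavity of $1-e^{-v}$,
\[
\Eq[K_N^+-K_N^-]\leq CN^{-1/2}(\log N)\,\Eq K_N^-\to0.\qedhere
\]
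\end{proof}

\subsection{Auxiliary Results}

We quote three results. The first two are used only in Section \ref{Sec:LIL}.

\begin{proposition}[{\cite[Proposition 9]{BCR20}; see \cite[Proposition 2.2]{FFP25}}]\label{LLN}
For $\HPYP(\alpha,\theta_0,\beta,\theta,\nu,d)$ with $\alpha,\beta\in(0,1)$ and $N_i/N\to w_i>0$, we have $\K_N/N^{\alpha\beta}\to S_{\alpha,\theta_0}\eta^\alpha\in(0,\infty)$ almost surely.
\end{proposition}

\begin{proposition}[{\cite[Theorem 4.3 and Remark 1.7]{BIK25}}]\label{BIK}
Fix a population for which $\#\{k:Q_k\geq1/t\}$ is regularly varying in $t$ with index in $(0,1)$, and let $V(s)=\Vq U(s)$. Then, $\Pq$-almost surely,
\[
\limsup_{s\to\infty}\frac{|U(s)-\Phi(s)|}{\sqrt{2V(s)\log\log V(s)}}=1 .
\]
\end{proposition}

The third result collects classical inequalities.

\begin{proposition}\label{classical}
\leavevmode
\begin{enumerate}
\item \cite{KS64} If $\sum_jP(E_j)=\infty$ and $P(E_i\cap E_j)\leq MP(E_i)P(E_j)$ for all $i\neq j$, where $M\geq1$, then $P(E_j\text{ i.o.})\geq1/M$.
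\item \cite{DR98} If balls are placed in boxes independently, with possibly different laws, then the numbers of balls in the boxes are negatively associated.
\item \cite{JS68} If $S$ is a sum of independent indicators with finite mean, then $P(S\geq\E S-1)\geq\frac12$ and $P(S\leq\E S+1)\geq\frac12$.
\item {\rm(Kolmogorov-Rogozin \cite[Chapter 2]{Pet95})} If $S_n$ is a sum of $n$ iid copies of $X$, and $q=\sup_rP(r\leq X\leq r+1)<1$, then $\sup_rP(r\leq S_n\leq r+1)\leq C/\sqrt{n(1-q)}$, with $C$ absolute.
\item {\rm(Kolmogorov \cite[Section 5.2]{Sto74})} If $S_j$ is a sum of independent indicators with variance $v_j$, and $y_j\to\infty$ with $y_j=o(\sqrt{v_j})$, then $\log P(\pm(S_j-\E S_j)\geq y_j\sqrt{v_j})\sim-y_j^2/2$ for either sign.
\end{enumerate}
\end{proposition}

Parts (2) and (3) extend to countably many balls or indicators by passing to the limit.

\section{A General Lower Bound}\label{Sec:Lower}

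We produce deviations of $\K_N$ by forcing a small set of species to behave atypically while the other species behave typically. In this section the population is fixed, $A_1,A_2,\ldots$ are disjoint finite sets of species, and $n_j\to\infty$ are integers. Both sequences may depend on the population.

\begin{lemma}\label{forcing}
Let $r_j$ and $a_j$ be real numbers.
\begin{enumerate}
\item If $\sum_j\Pq(K^-_{n_j}(A_j)\geq r_j)=\infty$ and $\liminf_j\Pq(K^-_{n_j}(A_j^c)\geq a_j)>0$, then $\K_{n_j}\geq a_j+r_j$ i.o., $\Pq$-almost surely.
\item If $\sum_j\Pq(K^+_{n_j}(A_j)\leq r_j)=\infty$ and $\liminf_j\Pq(K^+_{n_j}(A_j^c)\leq a_j)>0$, then $\K_{n_j}\leq a_j+r_j$ i.o., $\Pq$-almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
The two parts have the same proof, so consider (1). The events $H_j=\{K^-_{n_j}(A_j)\geq r_j\}$ are independent. Let $E_j=H_j\cap\{K^-_{n_j}(A_j^c)\geq a_j\}$, which is an intersection of two independent events. For large $i\neq j$ we have $\Pq(E_j)\geq c\Pq(H_j)$, and so
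\[
\Pq(E_i\cap E_j)\leq\Pq(H_i)\Pq(H_j)\leq c^{-2}\Pq(E_i)\Pq(E_j).
\]
By Proposition \ref{classical}(1) and Lemma \ref{poisson}(1), the event $\{\K_{n_j}\geq a_j+r_j\text{ i.o.}\}$ has positive probability. It is invariant under finite permutations of the vectors $(X_{1,l},\ldots,X_{d,l})$, $l\geq1$, which are iid under $\Pq$. The Hewitt-Savage zero-one law completes the proof.
\end{proof}

\begin{proposition}\label{lower}
Suppose that $\Eq[K_N^+-K_N^-]\to0$. Let
\[
p_j=\Pq\big(K^-_{n_j}(A_j)=|A_j|\big),\qquad q_j=\Pq\big(K^+_{n_j}(A_j)=0\big).
\]
If $\sum_j\min(p_j,q_j)=\infty$, then for every real sequence $(c_N)$, $\Pq$-almost surely,
\[
|\K_{n_j}-c_{n_j}|\geq|A_j|/2\quad\text{i.o.}
\]
\end{proposition}

\begin{proof}
Put $a_j=c_{n_j}-|A_j|/2$. For large $j$, we have $K^-_{n_j}(A_j^c)=K^+_{n_j}(A_j^c)$ with probability at least $\frac12$. Therefore
\[
\Pq(K^-_{n_j}(A_j^c)\geq a_j)\geq\tfrac14\qquad\text{or}\qquad\Pq(K^+_{n_j}(A_j^c)\leq a_j)\geq\tfrac14 .
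\]
The series $\sum_j\min(p_j,q_j)$ diverges along the indices satisfying one of these two inequalities. In the first case, apply Lemma \ref{forcing}(1) along those indices with $r_j=|A_j|$. In the second, apply Lemma \ref{forcing}(2) with $r_j=0$.
\end{proof}

\section{Bounded Fluctuations for $\beta=0$}\label{Sec:Bounded}

In this section the local measures are Dirichlet processes, and $\Xi_0$ is any measure of the form \eqref{ssrm}. Define
\[
R_k=\sum_{j>k}P_j,\qquad m_*=\inf\Big\{m\geq1\text{ integer}:\sum_{k=1}^\infty R_k^m<\infty\Big\}\in\{1,2,\ldots,\infty\}.
\]
We first show that $m_*$ governs the spacings of the points $x_k$. Let $x_{(1)}\leq x_{(2)}\leq\cdots$ be their increasing rearrangement.

\begin{lemma}\label{spacings}
Let $\beta=0$, and let $m\geq1$ be an integer. Almost surely:
\begin{enumerate}
\item if $m\geq m_*$, then $\sum_k\exp(-\frac12(x_{(k+m)}-x_{(k)}))<\infty$;
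\item if $m\leq m_*$, then $\liminf_k(x_{(k+m-1)}-x_{(k)})<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\Xi_0$. We may write $P_{i,k}=G_{i,k}/T_i$, where the $G_{i,k}$ are independent gamma variables with shapes $\theta P_k$, and $T_i=\sum_kG_{i,k}$. Put $y_k=-\log\sum_iG_{i,k}$. The ratio $Q_k/\sum_iG_{i,k}$ lies between the smallest and the largest of the numbers $w_i/T_i$, so
\begin{equation}\label{xy}
\sup_k|x_k-y_k|<\infty .
\end{equation}
The $y_k$ are independent. With $a_k=\theta dP_k\leq\theta d$, the density of $y_k$ is
\[
f_k(y)=\frac{a_k}{\Gamma(1+a_k)}\exp(-a_ky-e^{-y}).
\]
Hence $f_k\leq Ca_k$ on $\R$, and $f_k(y)\geq ca_ke^{-a_ky}$ for $y\geq0$.

(1) Let $A$ be a set of $m+1$ indices with least element $k$, and let $\delta(A)$ be the diameter of $\{y_j:j\in A\}$. Then $\delta(A)\geq m^{-1}\sum_{j\in A}|y_j-y_k|$. Conditioning on $y_k$ gives $\E e^{-\delta(A)/2}\leq\prod_{j\in A\setminus\{k\}}(Cma_j)$. Thus
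\[
\E\sum_{|A|=m+1}e^{-\delta(A)/2}\leq(Cm\theta d)^m\sum_kR_k^m<\infty,
\]
and (1) follows from \eqref{xy}.

(2) The case $m=1$ is trivial. Let $r=m-1\geq1$, so that $\sum_kR_k^r=\infty$. For $n\geq0$, let $E_n$ be the event that $[n,n+1)$ contains at least $m$ of the $y_k$. We have $P(n\leq y_k<n+1)\geq ca_ke^{-a_kn}$, and we take $c$ so small that $c\sum_ka_k\leq\frac12$. Comparison with independent indicators having exactly these probabilities gives
\[
P(E_n)\geq\frac12\sum_{|A|=m}\prod_{k\in A}ca_ke^{-a_kn}.
\]
Summing over $n$, and using that $(a_k)$ is nonincreasing, we get
\[
\sum_{n\geq0}P(E_n)\geq\frac{c^m}2\sum_{|A|=m}\frac{\prod_{k\in A}a_k}{\sum_{k\in A}a_k}\geq\frac{c^m}{2m}\sum_k\ \sum_{k<k_1<\cdots<k_r}a_{k_1}\cdots a_{k_r}.
\]
Split the indices greater than $k$ into residue classes modulo $r$. By monotonicity, the sum of the $a_j$ over each class is at least $\theta dR_{k+r}/r$. Choosing one index from each class shows that the inner sum is at least $(\theta dR_{k+r}/r)^r$. Therefore $\sum_nP(E_n)=\infty$.

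By Proposition \ref{classical}(2), $P(E_n\cap E_{n'})\leq P(E_n)P(E_{n'})$ for $n\neq n'$. Proposition \ref{classical}(1) shows that infinitely many $E_n$ occur almost surely, and (2) follows from \eqref{xy}.
\end{proof}

\begin{theorem}\label{bounded}
Consider the model \eqref{model} with $\beta=0$ and an arbitrary global measure \eqref{ssrm}. Suppose that $N_i/N\to w_i>0$ for each $i$.
\begin{enumerate}
\item Every centering satisfies $\limsup_N|\K_N-c_N|\geq m_*/2$ almost surely.
\item There are $\Pc$-measurable integers $L_N$ such that, almost surely on $\{m_*<\infty\}$,
\[
L_N\leq\K_N\leq L_N+m_*\qquad\text{for all large }N.
\]
\item Almost surely on $\{m_*<\infty\}$,
\[
\limsup_{N\to\infty}(\K_N-\mu_N)=m_*,\qquad\liminf_{N\to\infty}(\K_N-\mu_N)=-m_* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the population, and relabel the species so that $x_1\leq x_2\leq\cdots$.

(1) Let $m\leq m_*$ be finite. By Lemma \ref{spacings}(2), there are $M<\infty$ and disjoint sets $A_j=\{k_j,\ldots,k_j+m-1\}$ with $x_{k_j+m-1}-x_{k_j}\leq M$. Fix $T\in\R$ and put $n_j=\lceil\exp(x_{k_j}+T)\rceil$. By Lemma \ref{poisson}(2), for large $j$,
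\begin{equation}\label{pq}
p_j\geq F(T-M-1)^m,\qquad q_j\geq\Fb(T+1)^m .
\end{equation}
Lemma \ref{poisson}(4) and Proposition \ref{lower} give $\limsup_N|\K_N-c_N|\geq m/2$.

(2) Let $m=m_*<\infty$, and set
\[
\Delta_k=x_{k+m}-x_k,\qquad s_k=\tfrac12(x_k+x_{k+m}),\qquad L_N=\#\{k:s_k\leq\log N\}.
\]
By \eqref{Fbounds},
\[
\Pq(\sigma_k>s_k-1)+\Pq(\sigma_{k+m}\leq s_k+1)\leq2e^{1-\Delta_k/2},
\]
which is summable by Lemma \ref{spacings}(1). So only finitely many of these events occur. The sequence $(s_k)$ is nondecreasing and unbounded. Consequently, for large $k$, all species $j\leq k$ are present at time $s_k-1$, and all species $j\geq k+m$ are absent at time $s_k+1$. If $k=L_N$, then $s_k\leq\log N<s_{k+1}$. Lemma \ref{poisson} now gives, for large $N$,
\[
k\leq U(s_k-1)\leq\K_N\leq U(s_{k+1}+1)\leq k+m .
\]

(3) Again let $m=m_*$. Since $\Delta_k\to\infty$, comparison with $m$ geometric series gives
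\begin{equation}\label{geom}
\sup_k\sum_je^{-|x_j-x_k|}<\infty .
\end{equation}
Together with \eqref{Fbounds}, this yields $\Phi(s_k-1)\geq k-o(1)$ and $\Phi(s_{k+1}+1)\leq k+m+o(1)$. Hence $L_N-o(1)\leq\mu_N\leq L_N+m+o(1)$, and $\limsup_N|\K_N-\mu_N|\leq m$ by (2).

For the converse, take $A_j$ and $n_j$ as in (1). The gaps on the two sides of $A_j$ tend to infinity, since
\[
x_{k_j}-x_{k_j-1}\geq\Delta_{k_j-1}-M,\qquad x_{k_j+m}-x_{k_j+m-1}\geq\Delta_{k_j}-M .
\]
By \eqref{Fbounds} and \eqref{geom}, it follows that $\Eq|K^\pm_{n_j}(A_j^c)-(k_j-1)|\to0$. Lemma \ref{forcing} and \eqref{pq} show that $\K_{n_j}\geq k_j-1+m$ i.o., and that $\K_{n_j}\leq k_j-1$ i.o. On the other hand,
\[
mF(T-M-1)-o(1)\leq\mu_{n_j}-(k_j-1)\leq mF(T+1)+o(1).
\]
Let $T\to-\infty$ through the integers for the upper limit, and $T\to\infty$ for the lower limit.
\end{proof}

We now apply Theorem \ref{bounded} to the hierarchical Pitman-Yor process.

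\begin{theorem}\label{HPYbounded}
Consider $\HPYP(\alpha,\theta_0,0,\theta,\nu,d)$ with $\alpha\in[0,1)$, and suppose that $N_i/N\to w_i>0$ for each $i$. Then
\[
\min_c\,\limsup_{N\to\infty}|\K_N-c_N|=\frac12\left\lfloor\frac1{1-\alpha}\right\rfloor ,
\]
whereas $\limsup_N\pm(\K_N-\mu_N)=\lfloor1/(1-\alpha)\rfloor$ almost surely, for either sign.
\end{theorem}

\begin{proof}
The centering $c_N=L_N+m_*/2$ attains the bound in Theorem \ref{bounded}(1), so it remains to compute $m_*$. If $\alpha=0$, then $R_k$ is at most the mass left after $k$ stick-breaking steps. Thus $\E R_k\leq(\theta_0/(1+\theta_0))^k$, and $m_*=1$.

If $\alpha>0$, then $k^{1/\alpha}P_k$ has a finite positive limit almost surely \cite[Chapter 3]{Pit06}, so $R_k\asymp k^{-(1-\alpha)/\alpha}$. Hence $\sum_kR_k^m<\infty$ if and only if $m>\alpha/(1-\alpha)$. The least such integer is $\lfloor1/(1-\alpha)\rfloor$.
\end{proof}

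\begin{remark}\label{inprob}
In the setting of Theorem \ref{bounded}, $\K_N-\mu_N\to0$ in probability, whatever the value of $m_*$. Indeed, the bound $f_k\leq Ca_k$ and dominated convergence give $\E[\sum_ke^{-|s-y_k|}\mid\Xi_0]\to0$ as $s\to\infty$. So $\Vq K_N^-\to0$ in probability by \eqref{xy}, and Lemma \ref{poisson} gives the claim. The Gaussian fluctuations of \cite{FFP25} for $\beta=0$ therefore come entirely from the population.
\end{remark}

\section{An Integral Test for $\alpha=0<\beta$}\label{Sec:Test}

In this section $\Xi_0\sim\PYP(0,\theta_0,\nu)$ and $\beta\in(0,1)$. The integral in \eqref{kappa} is finite and strictly convex in $u\in(0,1)$, and it diverges at both endpoints. From now on, $u$ is its unique minimizer. Set
\[
\lambda=\beta\theta_0,\qquad\rho(m)=\left(\frac{e\lambda\kappa}{m}\right)^mm^{-\lambda/u}(\log m)^{-\lambda},\quad m\geq2 .
\]

\begin{theorem}\label{test}
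Consider $\HPYP(0,\theta_0,\beta,\theta,\nu,d)$ with $\beta\in(0,1)$, and assume \eqref{sizes}. Let $m_N\geq2$ be a deterministic, nondecreasing and unbounded sequence of integers.
\begin{enumerate}
\item If $\sum_N\rho(m_N)/N<\infty$, then there are $\Pc$-measurable integers $L_N$ such that, almost surely, $L_N\leq\K_N\leq L_N+m_N-1$ for all large $N$.
\item If $\sum_N\rho(m_N)/N=\infty$, then every centering satisfies $|\K_N-c_N|\geq m_N/2$ i.o., almost surely.
\end{enumerate}
\end{theorem}

The proof replaces $\{x_k\}$ by a homogeneous Poisson process, and then establishes matching upper and lower estimates for that process.

\subsection{Reduction to a Poisson Process}

A {\em configuration} is a multiset $\{x_k\}$ of real numbers with $\sum_ke^{-x_k}<\infty$. Let $\Pi$ be a Poisson process of rate $\lambda$ on $[0,\infty)$.

\begin{lemma}\label{transfer}
Let $\Gc$ be a measurable set of configurations such that membership in $\Gc$ is unaffected by adding or deleting a point. If $\Pi\in\Gc$ almost surely, then $\{-\log Q_k\}\in\Gc$ almost surely.
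\end{lemma}

\begin{proof}
Since $\PD(\beta,\theta)$ is absolutely continuous with respect to $\PD(\beta,0)$ \cite{PY97}, we may assume that $\theta=0$. Then $\Xi_i$ is a normalized $\beta$-stable random measure with base $\Xi_0$. So $P_{i,k}$ is proportional in $k$ to $P_k^{1/\beta}Z_{i,k}$, with iid positive $\beta$-stable variables $Z_{i,k}$. In turn, the $P_k$ are proportional to the points $G_k$ of a Poisson process with intensity $\theta_0g^{-1}e^{-g}\,dg$.

The vectors $V_k=G_k^{1/\beta}(Z_{1,k},\ldots,Z_{d,k})$ form a Poisson process $\mathcal V$ on $(0,\infty)^d$, whose intensity $\Lambda$ is absolutely continuous. For $v\in(0,\infty)^d$, let $x(\mathcal V,v)=\{-\log\langle v,V_k\rangle\}$. With $T=\sum_kV_k$ and coordinatewise division,
\[
\{-\log Q_k\}=x(\mathcal V,w/T).
\]

First fix $v$, and put $\zeta=\log\sum_iv_iZ_{i,1}$. Then $x(\mathcal V,v)$ is a Poisson process with intensity $\lambda H(x)\,dx$, where $H(x)=\E\exp(-e^{-\beta(x+\zeta)})$. Since $\E|\zeta|<\infty$, the function $H$ is the distribution function of an integrable random variable. Thus $\int|H-\I_{[0,\infty)}|<\infty$, and $x(\mathcal V,v)$ can be coupled with $\Pi$ so that they differ in finitely many points. Hence $x(\mathcal V,v)\in\Gc$ almost surely. By Fubini's theorem, the set $\{v:x(\mathcal V,v)\notin\Gc\}$ is almost surely Lebesgue null.

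To pass to the random vector $w/T$, we use the Mecke equation \cite[Theorem 4.1]{LP17} and the invariance of $\Gc$. They give
\[
\E\sum_{y\in\mathcal V}\I\{x(\mathcal V,w/T)\notin\Gc\}=\E\int\I\{x(\mathcal V,w/(T+y))\notin\Gc\}\,\Lambda(dy).
\]
The right side vanishes, because $y\mapsto w/(T+y)$ is a diffeomorphism onto its image and $\Lambda$ is absolutely continuous. Since $\mathcal V$ is nonempty, the lemma follows.
\end{proof}

\subsection{Two Estimates}

Define
\[
\varphi=F^u\,\Fb^{\,1-u},\qquad\ell=\log(F/\Fb).
\]
The substitution $v=e^y$ gives $\int\varphi=\kappa$, and the minimality of $u$ gives $\int\ell\varphi=0$. Also $\ell'(y)=e^y/F(y)\geq1$. For a large integer $m$, put
\[
t=\frac{\lambda\kappa}m,\qquad z_0=t^{1/u},\qquad z_1=t^{1/(1-u)},\qquad I=I_m=\{F\geq z_0,\ \Fb\geq z_1\}=[y_-,y_+].
\]
Then $e^{y_-}\sim z_0$ and $e^{y_+}=\log(1/z_1)$, so $|I|=u^{-1}\log m+\log\log m+O(1)$. By Stirling's formula,
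\begin{equation}\label{stirling}
e^{-\lambda|I|}\frac{(\lambda\kappa)^m}{m!\,\sqrt m}\asymp\frac{\rho(m)}m .
\end{equation}
Using $F(y)\asymp e^y$ for $y\leq0$, the substitution $v=e^y$ for $y\geq0$, and $z_0^u=z_1^{1-u}=t$, we obtain
\begin{gather}
\int_{-\infty}^{y_-}\frac F{z_0}+\int_{y_+}^\infty\frac{\Fb}{z_1}\leq C,\qquad\int_I\varphi\Big(\frac{z_0}F+\frac{z_1}{\Fb}\Big)\leq\frac Cm,\label{int1}\\
\int_{I^c}\varphi\leq\frac Cm,\qquad\int_{I^c}|\ell|\varphi\leq\frac{C\log m}m .\label{int2}
\end{gather}

For any configuration, define $\Pq$ and $U$ as before, using independent times $\sigma_k$ with distribution functions $F(\cdot-x_k)$. Given $s$ and $m$, let
\[
f(a)=\Pq(U(s)\leq a),\qquad g(a)=\Pq(U(s+1/m)\geq a+m),\qquad a\in\Z,
\]
and put $\psi(s,m)=\sup_a\min(f(a),g(a))$. Let $L=L(s,m)$ be the least integer with $f(L)\geq g(L)$. Both $f(L-1)$ and $g(L)$ are at most $\psi(s,m)$, so
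\begin{equation}\label{band}
\Pq\big(L\leq U(s)\leq U(s+1/m)\leq L+m-1\big)\geq1-2\psi(s,m).
\end{equation}

\begin{lemma}\label{upperest}
If the configuration is $\Pi$, then $\E\psi(s,m)\leq C\rho(m)/m$ for all large $m$ and all $s\geq y_+$.
\end{lemma}

\begin{proof}
Put $y_k=s-x_k$. Call species $k$ {\em early} if $y_k>y_+$, {\em central} if $y_k\in I$, and {\em late} if $y_k<y_-$. Let $n_0$ and $n$ be the numbers of early and central species. For $a\in\Z$, set
\[
i=a+m-n_0-n,\qquad j=n_0-a,\qquad\text{so that }i+j=m-n .
\]
In the products below, all functions are evaluated at $y_k$.

If $U(s+1/m)\geq a+m$, then at time $s+1/m$ the number of late species present, minus the number of central species absent, is at least $i$. Markov's inequality and \eqref{Fbounds} give, for $0<z\leq1$,
\[
g(a)\leq z^i\prod_{\rm central}(e^{1/m}F+z)\prod_{\rm late}(1+2F/z).
\]
If $U(s)\leq a$, then at time $s$ the number of early species absent, minus the number of central species present, is at least $j$. So for $0<z'\leq1$,
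\[
f(a)\leq(z')^j\prod_{\rm central}(\Fb+z')\prod_{\rm early}(1+\Fb/z').
\]
Take $z=z_0/2$ if $i\geq0$, and $z=2z_0$ if $i<0$. Choose $z'\in\{z_1/2,2z_1\}$ in the same way from the sign of $j$. Then
\[
\min(f(a),g(a))\leq W\min(\pi_0,\pi_1)\prod_{\rm central}h,
\]
where
\begin{gather*}
\pi_0=2^{-|i|}z_0^i\prod_{\rm central}F,\qquad\pi_1=2^{-|j|}z_1^j\prod_{\rm central}\Fb,\\
h=e^{1/m}\Big(1+\frac{2z_0}F\Big)\Big(1+\frac{2z_1}{\Fb}\Big),\qquad W=\prod_{\rm late}\Big(1+\frac{4F}{z_0}\Big)\prod_{\rm early}\Big(1+\frac{2\Fb}{z_1}\Big).
\end{gather*}
With $u_0=\min(u,1-u)$, we have
\begin{align*}
\min(\pi_0,\pi_1)&\leq\pi_0^u\pi_1^{1-u}e^{-u_0|\log(\pi_0/\pi_1)|}\\
&\leq2^{-u_0(|i|+|j|)}\,t^{m-n}\exp\Big(-u_0\Big|r_{i,j}+\sum_{\rm central}\ell\Big|\Big)\prod_{\rm central}\varphi,
\end{align*}
where the number $r_{i,j}$ depends only on $i$, $j$ and $m$.

Now bound the supremum over $a$ by the sum over all pairs $(i,j)$ with $i+j=m-n$, and take expectations. The factor $W$ is independent of the central points, and $\E W\leq C$ by \eqref{int1}. Since $s\geq y_+$, the central $y_k$ form a Poisson process of rate $\lambda$ on $I$. Therefore
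\begin{equation}\label{sumij}
\E\psi(s,m)\leq Ce^{-\lambda|I|}\sum_{\substack{i,j\in\Z\\ n=m-i-j\geq0}}2^{-u_0(|i|+|j|)}\,t^{m-n}\frac{(\lambda\kappa')^n}{n!}\,\E e^{-u_0|r_{i,j}+S_n|}.
\end{equation}
Here $\kappa'=\int_I\varphi h$, and $S_n$ is a sum of $n$ iid copies of $\ell(Y)$, where $Y$ has density $\varphi h\I_I/\kappa'$.

Since $z_0/F\leq1$ on $I$, \eqref{int1} gives $\kappa'\leq\kappa(1+C/m)$. The density of $Y$ is bounded below on $[-1,1]$, uniformly in $m$, and $\ell'\geq1$. Proposition \ref{classical}(4) thus bounds the last expectation in \eqref{sumij} by $C/\sqrt{n+1}$. Writing $k=|i|+|j|\geq|m-n|$, we have
\[
t^{m-n}\frac{(\lambda\kappa)^n}{n!}=t^m\frac{m^n}{n!}\leq\frac{(\lambda\kappa)^m}{m!},\qquad\Big(1+\frac Cm\Big)^n\leq e^{C+Ck/m},\qquad\frac1{n+1}\leq\frac{k+1}m .
\]
The series $\sum_{i,j}2^{-u_0k}e^{Ck/m}\sqrt{k+1}$ is bounded uniformly for large $m$. The lemma now follows from \eqref{sumij} and \eqref{stirling}.
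\end{proof}

The matching estimate finds sets of $m$ species that are about as likely to be all present as all absent.

\begin{lemma}\label{lowerest}
There are constants $c,D>0$ with the following property. For every large $m$ and every interval $B\subset[0,\infty)$ of length $5|I_m|$, there is a measurable function $Z_B\in[0,1]$ of the points of the configuration in $B$ such that:
\begin{enumerate}
\item if $Z_B>0$, there are a time $s$ in the middle fifth of $B$ and a set $A$ of $m$ species, with $x_k\in B$ for $k\in A$, for which
\[
\min\Big(\prod_{k\in A}F(s-x_k),\ \prod_{k\in A}\Fb(s-x_k)\Big)\geq e^{-D}Z_B;
\]
\item if the configuration is $\Pi$, then $\E Z_B\geq c|B|\rho(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $M$ with $\int_{-M}^M\varphi\geq0.9\,\kappa$. The constant $D$ is chosen below. Let $s$ range over a grid of spacing $3D/m$ in the middle fifth of $B$, and put $A(s)=\{k:x_k\in s-I\}$. For large $m$, the $2M$-neighborhood of $s-I$ lies in $B$. Let $E_s$ be the event that both of the following hold:
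\begin{enumerate}[label=(\alph*)]
\item $|A(s)|=m$, $\big|\sum_{k\in A(s)}\ell(s-x_k)\big|\leq D$, and $|s-x_k|\leq M$ for at least $3m/4$ indices $k\in A(s)$;
\item $B\setminus(s-I)$ contains at most $m/4$ points, none of them within distance $2M$ of $s-I$.
\end{enumerate}

These events are disjoint. Indeed, suppose that $E_s$ and $E_{s'}$ both occur. Since $B$ contains at most $5m/4$ points, some point is within distance $M$ of both $s$ and $s'$. Thus $|s-s'|\leq2M$, and (b) forces $A(s')=A(s)$. As $\ell'\geq1$, the two sums in (a) differ by at least $m|s-s'|$. They also differ by at most $2D$, so $s=s'$.

Define
\[
Z_B=\sum_s\I_{E_s}\prod_{k\in A(s)}\varphi(s-x_k)\in[0,1].
\]
Since $F=\varphi e^{(1-u)\ell}$ and $\Fb=\varphi e^{-u\ell}$, property (1) holds.

For $\Pi$, event (b) is independent of the points in $s-I$. Its probability is at least $e^{-4\lambda M}-o(1)$, because $|B|=O(\log m)$. Let $\kappa''=\int_I\varphi$, so that $\kappa''\geq\kappa(1-C/m)$ by \eqref{int2}. Let $y_1,\ldots,y_m$ be iid with density $\varphi\I_I/\kappa''$. Each term of $Z_B$ has expectation at least
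\begin{equation}\label{term}
c\,e^{-\lambda|I|}\frac{(\lambda\kappa'')^m}{m!}\left[P\Big(\Big|\sum_{k=1}^m\ell(y_k)\Big|\leq D\Big)-P\Big(\#\{k:|y_k|\leq M\}<\frac{3m}4\Big)\right].
\end{equation}
The second probability is at most $e^{-cm}$ by Hoeffding's inequality.

By \eqref{int2} and $\int\ell\varphi=0$, the sum $\sum_k\ell(y_k)$ has mean $O(\log m)$. The variance of $\ell(y_1)$ has a positive limit, and its third absolute moment is bounded. The Berry-Esseen theorem shows that the first probability in \eqref{term} is at least $(c_1D-C_1)/\sqrt m$ for large $m$, where $c_1,C_1>0$ do not depend on $D$. Take $D=(C_1+1)/c_1$. Then \eqref{term} is at least $c\rho(m)/m$ by \eqref{stirling}. The grid has at least $cm|B|$ points, which proves (2).
\end{proof}

\subsection{Proof of the Integral Test}

\begin{proof}[Proof of Theorem \ref{test}]
Let $J_m=\{s\geq0:m_{\lfloor e^s\rfloor}=m\}$. This is a bounded, possibly empty interval of length $\sum_{N:m_N=m}\log(1+1/N)$. So the series in the theorem converges if and only if $\sum_m|J_m|\rho(m)$ does. Finitely many values of $m$ can be ignored.

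(1) Since $\rho(m)\leq e^{-2m}$ for large $m$, the series still converges if $m_N$ is replaced by $\min(m_N,\lceil\log\log N\rceil)$ for large $N$. This only strengthens the conclusion. We may thus assume that $m_N\leq\lceil\log\log N\rceil$ for large $N$, and then $J_m\subset(e^{m-1},\infty)$ for large $m$.

Starting from its left endpoint, cover $J_m$ by at most $3m|J_m|+1$ consecutive intervals
\[
\Big[s+\frac1{3m},\,s+\frac2{3m}\Big),\qquad s\in\mathcal S_m .
\]
By Lemma \ref{upperest}, the configuration $\Pi$ almost surely satisfies
\begin{equation}\label{psisum}
\sum_m\sum_{s\in\mathcal S_m}\psi(s,m)<\infty .
\end{equation}
Adding or deleting a point $x$ changes $\psi(s,m)$ by at most $\Fb(s-x)\leq e^{x-s}$. Indeed, outside an event of that probability, it shifts both $U(s)$ and $U(s+1/m)$ by one. Since $\sum_m\sum_{s\in\mathcal S_m}e^{-s}<\infty$, Lemma \ref{transfer} shows that \eqref{psisum} holds for almost every population.

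By \eqref{band} and the Borel-Cantelli lemma, the event in \eqref{band} occurs for all but finitely many pairs $(s,m)$ with $s\in\mathcal S_m$. Given $N$, let $m=m_N$, choose $s\in\mathcal S_m$ whose interval contains $\log N$, and put $L_N=L(s,m)$. For large $N$ we have $\epsilon_N\leq1/(3m)$. Lemma \ref{poisson} then gives $U(s)\leq\K_N\leq U(s+1/m)$, which proves (1).

(2) Since $\sum_me^m\rho(m)<\infty$, the series $\sum_m|J_m|\rho(m)$ diverges along those $m$ with $|J_m|\geq e^m$. For each large such $m$, place disjoint intervals $B$ of length $5|I_m|$ in the right half of $J_m$, with total length at least $|J_m|/4$.

For $\Pi$, the variables $Z_B$ are independent and take values in $[0,1]$. Their means have an infinite sum by Lemma \ref{lowerest}(2), so $\sum_BZ_B=\infty$ almost surely. One point affects at most one term. By Lemma \ref{transfer}, the series diverges for almost every population as well.

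Enumerate the intervals with $Z_B>0$ as $B_1,B_2,\ldots$. Let $s_j$ and $A_j$ be given by Lemma \ref{lowerest}(1). With $m=|A_j|$, set $n_j=\lfloor\exp(s_j-1/(2m))\rfloor$. We have $s_j\geq e^m/2$ and $\epsilon_N=O(N^{-\beta/2})$. So for large $j$, $m_{n_j}=m$ and
\[
s_j-1/m\leq\log n_j-\epsilon_{n_j}\leq\log n_j+\epsilon_{n_j}\leq s_j .
\]
Lemma \ref{poisson}(2) and \eqref{Fbounds} give $\min(p_j,q_j)\geq e^{-1-D}Z_{B_j}$. Lemma \ref{poisson}(4) and Proposition \ref{lower} complete the proof.
\end{proof}

We use the test to find the optimal envelope. Let $\Psi(b)=(b/(e\lambda\kappa))^b$. For $N\geq3$, let $b_N>e\lambda\kappa$ be the solution of $\Psi(b_N)=\log N$.

\begin{theorem}\label{HPYtest}
Consider $\HPYP(0,\theta_0,\beta,\theta,\nu,d)$ with $\beta\in(0,1)$, and assume \eqref{sizes}. Then
\[
\min_c\,\limsup_{N\to\infty}\big(2|\K_N-c_N|-b_N\big)=1-\frac{\beta\theta_0}u,
\]
whereas $\limsup_N\pm(\K_N-\mu_N)/b_N=1$ almost surely, for either sign.
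\end{theorem}

\begin{proof}
Let $(r_m)$ be a convergent real sequence. For large $N$, define $m_N$ by
\[
m_N=m\quad\text{if}\quad m-1-r_{m-1}\leq b_N<m-r_m .
\]
Uniformly for bounded $r$, we have $\Psi(m-r)\asymp\Psi(m)m^{-r}$. Therefore $|J_m|\asymp\Psi(m)m^{-r_m}$, and
\[
|J_m|\rho(m)\asymp m^{-r_m-\lambda/u}(\log m)^{-\lambda}.
\]
If $r_m=r<1-\lambda/u$ for all $m$, the series diverges. Every centering then satisfies $2|\K_N-c_N|\geq m_N>b_N+r$ i.o. If $r_m=1-\lambda/u+(\log m)^{-1/2}$, the series converges. The centering $c_N=L_N+(m_N-1)/2$ then satisfies, for large $N$,
\[
2|\K_N-c_N|\leq m_N-1\leq b_N+1-\lambda/u+o(1).
\]
This proves the first assertion.

For the second, Lemma \ref{poisson} gives $\mu_N=\Eq K_N^\pm+o(1)$. It also shows that $K_N^-$ lies in the band just constructed with $\Pq$-probability tending to one. By Proposition \ref{classical}(3), $\Eq K_N^-$ is eventually within distance one of that band. Hence $|\K_N-\mu_N|\leq b_N+O(1)$.

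Conversely, fix $\delta\in(0,1)$ and $T>2$. For large $j$, let
\[
A_j=\{k:j\leq x_k<j+1\},\qquad l_j=\lfloor(1-\delta)\log j/\log\log j\rfloor .
\]
For each fixed $q\in(0,1)$, we have $\sum_jq^{l_j}\I\{|A_j|=l_j\}=\infty$ almost surely. Indeed, for $\Pi$ the terms are independent and bounded, with means $j^{-1+\delta+o(1)}$, and Lemma \ref{transfer} applies. From now on keep only the indices with $|A_j|=l_j$.

For $n_j=\lceil e^{j-T}\rceil$ and large $j$, we have $p_j\geq F(-T-2)^{l_j}$ and $\Eq K^-_{n_j}(A_j)\leq e^{2-T}l_j$. Apply Lemma \ref{forcing}(1) with $r_j=l_j$ and $a_j=\Eq K^-_{n_j}(A_j^c)-1$, using Proposition \ref{classical}(3). This gives
\[
\K_{n_j}-\mu_{n_j}\geq(1-e^{2-T})l_j-2\quad\text{i.o.}
\]
For $n_j=\lceil e^{j+T}\rceil$, we have instead $q_j\geq\Fb(T+1)^{l_j}$ and $\Eq K^+_{n_j}(A_j)\geq(1-e^{2-T})l_j$. Lemma \ref{forcing}(2), with $r_j=0$ and $a_j=\Eq K^+_{n_j}(A_j^c)+1$, gives the same bound for $\mu_{n_j}-\K_{n_j}$. In both cases $l_j\sim(1-\delta)b_{n_j}$. Let $T\to\infty$ and $\delta\to0$ along sequences.
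\end{proof}

\begin{remark}\label{ewens}
Theorems \ref{test} and \ref{HPYtest} also hold for $N$ draws from a single Dirichlet process with concentration $\theta$, with $\beta\theta_0$ replaced by $\theta$. The proof of Lemma \ref{transfer} applies with $d=1$ and $V_k=G_k$, and that of Lemma \ref{poisson} gives $\epsilon_N=O(N^{-1/2}\log N)$. Nothing else about the model is used.
\end{remark}

\section{Law of the Iterated Logarithm for $\alpha,\beta>0$}\label{Sec:LIL}

When both discounts are positive, a change of centering improves only the constant.

\begin{theorem}\label{HPYlil}
Consider $\HPYP(\alpha,\theta_0,\beta,\theta,\nu,d)$ with $\alpha,\beta\in(0,1)$, and assume \eqref{sizes}. Put
\[
h_N=\sqrt{2(2^{\alpha\beta}-1)S_{\alpha,\theta_0}\eta^\alpha N^{\alpha\beta}\log\log N}.
\]
Then $\min_c\limsup_N|\K_N-c_N|/h_N=1$, and the minimum is attained by $c_N=\mu_N$.
\end{theorem}

\begin{proof}
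Write $\gamma=\alpha\beta$ and $S=S_{\alpha,\theta_0}\eta^\alpha$. Proposition \ref{LLN}, Lemma \ref{poisson} and the monotonicity of $U$ give $U(s)\sim Se^{\gamma s}$ almost surely. Since $\Vq U(s)\leq\Phi(s)\to\infty$, we also have $U(s)/\Phi(s)\to1$ in $\Pq$-probability. Thus $S$ is constant under $\Pq$, and $\Phi(s)\sim Se^{\gamma s}$. Karamata's Tauberian theorem, applied as in \cite{GHP07}, gives
\begin{equation}\label{count}
\#\{k:x_k\leq s\}\sim\frac{Se^{\gamma s}}{\Gamma(1-\gamma)}.
\end{equation}
Moreover,
\[
V(s)=\Vq U(s)=\Phi(s+\log2)-\Phi(s)\sim(2^\gamma-1)Se^{\gamma s}.
\]
By \eqref{Fbounds}, and since $\gamma<\beta$,
\begin{equation}\label{close}
\Phi(\log N+\epsilon_N)-\Phi(\log N-\epsilon_N)=O(N^{\gamma-\beta/2})=o(N^{\gamma/2}).
\end{equation}
Hence $\mu_N$, $\Eq K_N^\pm$ and $\Phi(\log N\pm\epsilon_N)$ all agree up to $o(h_N)$. Proposition \ref{BIK} and Lemma \ref{poisson} give $\limsup_N|\K_N-\mu_N|/h_N\leq1$.

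For the lower bound we split the species into disjoint sets, as in \cite{BIK25}, and let the sign of the deviation depend on the centering. Fix a centering and $\delta\in(0,\frac12)$. Set
\[
n_j=\lceil\exp(j^{1+\delta})\rceil,\qquad A_j=\{k:|x_k-\log n_j|<j^\delta/3\}.
\]
These sets are disjoint for large $j$. By Lemma \ref{poisson}(2), \eqref{count} and $\gamma<1$, we have $\Vq K^\pm_{n_j}(A_j^c)=o(n_j^\gamma)$. Since $p\mapsto p(1-p)$ is $1$-Lipschitz on $[0,1]$, \eqref{close} gives $\Vq K_N^\pm\sim V(\log N)$. Therefore $\Vq K^\pm_{n_j}(A_j)\sim V(\log n_j)$. By Proposition \ref{classical}(5), each of the events
\begin{align*}
K^-_{n_j}(A_j)&\geq\Eq K^-_{n_j}(A_j)+(1-\delta)h_{n_j},\\
K^+_{n_j}(A_j)&\leq\Eq K^+_{n_j}(A_j)-(1-\delta)h_{n_j}
\end{align*}
has probability $(\log n_j)^{-(1-\delta)^2+o(1)}$, which is at least $1/j$ for large $j$. By Chebyshev's inequality, $K^\pm_{n_j}(A_j^c)$ is within $\delta h_{n_j}$ of its mean with probability tending to one.

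The harmonic series diverges along $\{j:c_{n_j}\leq\mu_{n_j}\}$ or along its complement. Apply Lemma \ref{forcing}(1) along the first set, or Lemma \ref{forcing}(2) along the second, accordingly. In either case $\limsup_N|\K_N-c_N|/h_N\geq1-2\delta$. Let $\delta\to0$ along a sequence.
\end{proof}

\section{Discussion and Final Remarks}\label{Sec:Final}

The four laws of the iterated logarithm in \cite{FFP25} have a common form, but the errors left by optimal centering are of three different kinds. With Dirichlet local measures, the error is bounded and depends only on $\alpha$. With a Dirichlet global measure and $\beta>0$, its leading term is free of all parameters, and $\beta\theta_0$ enters at lower order. With two positive discounts, the sampling noise is of the same order as the full fluctuation.

\subsection{Other Global Measures}

Theorem \ref{bounded} also shows that Dirichlet local measures do not always allow a bounded error. If $P_k$ is proportional to $1/(k\log^2(k+1))$, then $R_k\asymp1/\log k$ and $m_*=\infty$. In this example $\K_N-\mu_N\to0$ in probability by Remark \ref{inprob}, yet $\K_N-c_N$ is almost surely unbounded for every centering. We have not determined the optimal growth rate when $m_*=\infty$.

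\subsection{Further Questions}

Theorem \ref{HPYlil} identifies the optimal envelope only to first order, and we do not know whether the conditional mean remains optimal at finer scales. It would also be natural to treat hierarchies with more than two levels. The lower bound of Section \ref{Sec:Lower} uses only the frequencies at the bottom level, so the main task there is to describe the spacings of their logarithms.

\end{document}
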